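# Well-posedness of perturbed optimization problems outside σ-porous sets: a characterization in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z$ be a nonempty closed subset of a real Banach space $X$, let $J:Z\to\mathbb R$ be lower semicontinuous and bounded from below, and let $p\ge1$. We study the set of those $x\in X$ for which some minimizing sequence of $\|x-z\|^p+J(z)$, $z\in Z$, has no convergent subsequence. This set is shown to be σ-porous for all $Z$, $J$ and $p$ if and only if $X$ admits no *flat family*, a configuration of unit vectors introduced here. For $p>1$, well-posedness outside a σ-porous set holds for all $Z$ and $J$ if and only if, in addition, $X$ is strictly convex. Uniformly convex spaces satisfy both conditions, which answers a question of Peng, Li and Yao. Their generic theorems for relatively boundedly weakly compact sets are also strengthened to σ-porosity whenever the closed span of $Z$ has an equivalent asymptotically uniformly smooth norm. Some extra hypothesis is unavoidable: in a certain reflexive, locally uniformly convex space there is a closed set for which the points without a nearest point do not form a σ-porous set.

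*Keywords:* Perturbed optimization problem; Well-posedness; σ-porous set; Kadec space; Nearest point

## 1. Introduction

Throughout, $X$ is a real Banach space, $Z\subseteq X$ is nonempty and closed, $J:Z\to\mathbb R$ is lower semicontinuous and bounded from below, and $p\ge1$. For $x\in X$, we write $\min_J(x,Z)$ for the problem of attaining the infimum
$$f(x)=\inf_{z\in Z}\{\|x-z\|^p+J(z)\}.\tag{1.1}$$
The problem is *approximatively compact* if each of its minimizing sequences has a convergent subsequence; it then has a solution. It is *well-posed* if, moreover, the solution is unique. The case $J\equiv0$ is the best approximation problem.

For $J\equiv0$, Stechkin [21] proved generic well-posedness in uniformly convex spaces. Lau [12] and Konyagin [11] showed that nearest points to every closed set exist generically exactly when $X$ is reflexive and Kadec; see also [5]. Generic results for the perturbed problem are due to Baranger [2], Bidaut [4], Cobzaş [7], Ni [16] and Fabian [9].

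Our starting point is the work of Peng, Li and Yao [18]. They assume that $Z$ is relatively boundedly weakly compact and that $X$ is Kadec with respect to $Z$. They obtain approximative compactness on a dense $G_\delta$-subset of $X\setminus Z_0$, where $Z_0=\{z\in Z: f(z)=J(z)\}$. If $p>1$ and $X$ is also $J$-strictly convex with respect to $Z$, they obtain well-posedness on such a set.

Less is known about σ-porosity of the exceptional set. For $J\equiv0$ it was proved in uniformly convex spaces by De Blasi, Myjak and Papini [8], and Revalski and Zhivkov [20] treated compactly uniformly rotund spaces; see the survey [6]. Li and Peng [13] handled the perturbed problem for $p=1$ in uniformly convex spaces. Their argument uses the fact that a solution remains a solution when $x$ moves towards it. This fails for $p>1$, and that case was left open in [18, Section 4], even for uniformly convex $X$.

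The aim of this paper is to determine when genericity can be replaced by σ-porosity. We prove that the problem is approximatively compact outside a σ-porous subset of $X$, for all $Z$, $J$ and $p$, if and only if $X$ admits no flat family (Theorem 4.1). For $p>1$, adding strict convexity characterizes the corresponding well-posedness property (Theorem 4.2). Already for $J\equiv0$ this gives a counterpart of the Lau–Konyagin theorem for porosity. Both conditions hold in fully 2-convex spaces. Hence the question in [18] has a positive answer, and every separable reflexive space can be renormed to satisfy them.

In the nonreflexive setting of [18], we obtain σ-porosity provided that $\overline{\operatorname{span}}\,Z$ has an equivalent asymptotically uniformly smooth norm (Theorem 3.2). No uniformity is asked of the given norm, and $Z_0$ need not be removed. Example 4.1 shows that the hypotheses of [18] alone do not give σ-porosity.

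## 2. Preliminaries

We denote the closed ball with center $x$ and radius $r$ by $\mathbf B(x,r)$, the unit sphere by $\mathbf S$, and the dual unit ball by $\mathbf B^*$. A set or sequence is *$\varepsilon$-separated* if its terms are at mutual distances at least $\varepsilon$. We use the notion of porosity of [8,18].

**Definition 2.1.** A set $G\subseteq X$ is *porous* if there are $\kappa\in(0,1]$ and $r_0>0$ such that, for all $x\in X$ and $0<r\le r_0$, the set $\mathbf B(x,r)\setminus G$ contains a ball of radius $\kappa r$. A countable union of porous sets is *σ-porous*.

Every σ-porous set is meager. For $A\subseteq X$, let $A^\sharp$ be the set of points of $A$ having no neighborhood $U$ for which $A\cap U$ is σ-porous. The following localization principle is standard, cf. [24].

**Proposition 2.1.** *Suppose that $A$ is not σ-porous. Then $A^\sharp$ is not σ-porous. Moreover, given $\zeta\in(0,1)$, $K\ge1$ and $t_0>0$, there are $y_0\in X$ and $t\in(0,t_0]$ such that*
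$$A\cap\mathbf B(y,\zeta t)\ \text{ is not σ-porous for any } y\in\mathbf B(y_0,Kt).\tag{2.1}$$

**Proof.** Call $G$ pointwise porous if the condition in Definition 2.1 holds at each $x\in G$, with constants depending on $x$. Such a set is σ-porous. Indeed, let $G_j$ consist of the points of $G$ where $\kappa=r_0=1/j$ works. Distinguishing whether or not $\mathbf B(x,r/2)$ meets $G_j$, we see that $G_j$ is porous with $\kappa=1/(2j)$.

The open sets $U$ for which $A\cap U$ is σ-porous cover $A\setminus A^\sharp$. By Stone's theorem, this cover has an open refinement consisting of countably many disjoint families. If $\{U_i\}$ is one of these families and $A\cap U_i=\bigcup_kG_{i,k}$ with $G_{i,k}$ porous, then each $\bigcup_iG_{i,k}$ is pointwise porous. Thus $A\setminus A^\sharp$ is σ-porous, and so $A^\sharp$ is not.

Since $A^\sharp$ is not porous, there are $y_0$ and $t\le t_0$ such that every ball of radius $\zeta t/2$ inside $\mathbf B(y_0,2Kt)$ meets $A^\sharp$. Each ball $\mathbf B(y,\zeta t)$ in (2.1) is then a neighborhood of a point of $A^\sharp$. □

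The set $Z$ is *relatively boundedly weakly compact* if its bounded subsets are relatively weakly compact. Parts (i) and (ii) of the next definition come from [18], and full convexity from [10].

**Definition 2.2.** The space $X$ is said to be

(i) *Kadec with respect to (w.r.t.) $Z$* if $z_n\to z$ whenever $\{z_n\}\subseteq Z$ converges weakly to $z\in X$ and $\|x-z_n\|\to\|x-z\|$ for some $x\in X$; it is *Kadec* if this holds for $Z=X$;

(ii) *$J$-strictly convex w.r.t. $Z$* if $z_1,z_2\in Z$ coincide whenever $J(z_1)=J(z_2)$ and $\|x-z_1\|=\|x-z_2\|=\|x-\frac{z_1+z_2}2\|$ for some $x\in X$;

(iii) *fully 2-convex* (respectively *compactly fully 2-convex*) if every sequence $\{v_n\}\subseteq\mathbf S$ with $\lim_{m,n\to\infty}\|v_m+v_n\|=2$ converges (respectively has a convergent subsequence).

Uniformly convex spaces are fully 2-convex, and fully 2-convex spaces are strictly convex.

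The printed version of (i) in [18] considers only limits $z\in Z$. The form above is the one used in the proof of [18, Lemma 3.4], and it is needed there. For instance, $Z=\{(e_n,1/n):n\in\mathbb N\}\subseteq\ell_2\oplus_\infty\mathbb R$ satisfies the printed version, but no point close to $(0,-3)$ has a nearest point in $Z$.

A norm $|\cdot|$ on a Banach space $Y$ is *asymptotically uniformly smooth* if
$$\bar\rho(t):=\sup_{|y|=1}\ \inf_H\ \sup_{h\in H,\ |h|\le1}|y+th|-1=o(t)\quad(t\to0^+),$$
where $H$ runs over the closed subspaces of finite codimension. Uniformly smooth norms have this property. For such a norm and any $\zeta>0$, there is $R>0$ such that
$$\limsup_n|y+h_n|<\max\{|y|,R\}+\zeta\tag{2.2}$$
for all $y\in Y$ and all weakly null $\{h_n\}$ with $|h_n|\le1$. Indeed, the left side is at most $|y|+1$, and for $y\neq0$ it is also at most $|y|+|y|\bar\rho(1/|y|)$.

We now introduce the main notion. Its form is suggested by the asymptotic games of [15]. Let $\mathcal F$ be a family of nonempty subsets of $\mathbf S$, and let $V\in\mathcal F$, $N\in\mathbb N$ and $\eta>0$. The game $\Gamma(V,N,\eta)$ has $N$ rounds. In round $j$, Player I names a set $V_j\in\mathcal F$ with $V_j\subseteq V$, and Player II picks $v_j\in V_j$. The sets $V_j$ need not be nested. Player I wins if
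$$\|v_1+\dots+v_N\|>N-\eta.$$

**Definition 2.3.** A nonempty family $\mathcal F$ of subsets of $\mathbf S$ is *flat* if

(F1) there is $\varepsilon>0$ such that no member of $\mathcal F$ can be covered by finitely many balls of radius $\varepsilon$;

(F2) Player I has a winning strategy in $\Gamma(V,N,\eta)$ for all $V\in\mathcal F$, $N\in\mathbb N$ and $\eta>0$.

**Proposition 2.2.** *A compactly fully 2-convex space admits no flat family.*

**Proof.** Suppose that $\mathcal F$ is flat and $W_0\in\mathcal F$. Given $W_{m-1}$, let Player I follow a winning strategy in $\Gamma(W_{m-1},2,1/m)$. By (F1), Player II can answer the first move with a vector $v_m$ at distance greater than $\varepsilon$ from $v_1,\dots,v_{m-1}$. Let $W_m$ be the second move of Player I. For $n>m$ we have $v_n\in W_m$, and hence $\|v_m+v_n\|>2-1/m$. However, $\{v_n\}$ has no convergent subsequence. □

**Example 2.1.** Baernstein's space [1] is the completion of the finitely supported sequences under
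$$\|x\|_B=\sup\Big(\sum_i\Big(\sum_{k\in A_i}|x(k)|\Big)^2\Big)^{1/2},$$
the supremum being over finite sets $A_1<A_2<\cdots$ with $|A_i|\le\min A_i$. It is reflexive, and the unit vectors $e_n$ form a basis. Let $Q_k$ delete the first $k$ coordinates, and let $X$ be this space with the equivalent norm
$$\|x\|^2=\sum_{k\ge0}2^{-k-1}\|Q_kx\|_B^2+\sum_{k\ge1}2^{-k}x(k)^2.$$
Then $X$ is locally uniformly convex, hence Kadec and strictly convex, and it admits a flat family.

**Proof.** Let $\|x_j\|=\|x\|=1$ and $\|x_j+x\|\to2$. Then $2\|x_j\|^2+2\|x\|^2-\|x_j+x\|^2\to0$, and each term of the two series contributes a nonnegative amount to this expression. It follows that $x_j(k)\to x(k)$ and $\|Q_kx_j\|_B\to\|Q_kx\|_B$ for every $k$. Hence $\limsup_j\|x_j-x\|_B\le2\|Q_kx\|_B$ for every $k$, and $x_j\to x$.

Next, $\|e_n\|=1$, and $\|e_{n_1}+\dots+e_{n_N}\|^2\ge(1-2^{-n_1})N^2$ whenever $N\le n_1<\dots<n_N$. So the sets $\{e_n:n\ge k\}$, $k\in\mathbb N$, form a flat family. □

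We close this section with three known results.

**Proposition 2.3.**

(i) (Konyagin [11]; see [6, Theorem 1.2].) *If $X$ is not both reflexive and Kadec, then there are a nonempty closed set $Z$ and a nonempty open set none of whose points has a nearest point in $Z$.*

(ii) (Lindenstrauss [14].) *Every separable subspace of a reflexive space is contained in a separable subspace which is the range of a linear projection of norm one.*

(iii) (Odell and Schlumprecht [17].) *Every separable reflexive space has an equivalent fully 2-convex norm.*

## 3. Minimization problems

Let $E$ be the set of $x\in X$ for which $\min_J(x,Z)$ is not approximatively compact, and let $E'\supseteq E$ be the set of $x$ for which it is not well-posed. For $\delta>0$, put
$$Z(x,\delta)=\{z\in Z:\|x-z\|^p+J(z)<f(x)+\delta\}.$$

**Lemma 3.1.** *Let $B\subseteq X$ be bounded. Then $\bigcup_{x\in B}Z(x,1)$ is bounded, and there is $L>0$ such that $f$ is $L$-Lipschitz on $B$ and*
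$$Z(x',\delta)\subseteq Z(x,\delta+2L\|x-x'\|)\quad\text{for } x,x'\in B,\ 0<\delta\le1.\tag{3.1}$$
*Furthermore, $X\setminus E$ and $X\setminus E'$ are $G_\delta$-sets.*

**Proof.** The union is bounded because $f$ is bounded above on $B$ and $J$ is bounded below. For $z$ in this union, the functions $\|\cdot-z\|^p+J(z)$ have a common Lipschitz constant $L$ on $B$, and their infimum on $B$ is $f$. This gives the Lipschitz property and (3.1).

By (3.1), the set of $x$ for which some $Z(x,\delta)$ is covered by finitely many balls of radius $1/n$ is open. The intersection of these sets over $n$ is $X\setminus E$. Using one ball instead of finitely many gives $X\setminus E'$. □

In the next proof we move $x$ towards an almost optimal point, as in [21,8]. We make many such steps and return to the exceptional set after each of them.

**Lemma 3.2.** *If $E$ is not σ-porous, then $X$ admits a flat family.*

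**Proof.** For each $x\in E$, take a minimizing sequence with no convergent subsequence. Passing to subsequences, we obtain points $z_n(x)\in Z(x,1/n)\setminus\{x\}$ and numbers $b(x),\varepsilon(x)>0$ such that $\big|\|z_n(x)-x\|-b(x)\big|\le1/n$ and the vectors
$$v_n(x)=\frac{z_n(x)-x}{\|z_n(x)-x\|}$$
are $\varepsilon(x)$-separated. For some $m\in\mathbb N$, the set
$$E_m=\{x\in E:\ \|x\|\le m,\ 1/m\le b(x)\le m,\ \varepsilon(x)\ge1/m\}$$
is not σ-porous. Let $L$ be a Lipschitz constant of $f$ on $\mathbf B(0,m+1)$, and put $\alpha_0=p(2m)^{1-p}$. Let $\mathcal F$ consist of the sets
$$V(A,k)=\{v_n(x):x\in A,\ n\ge k\},$$
where $k\in\mathbb N$ and $A\subseteq E_m$ is not σ-porous. Each of them contains an infinite $1/m$-separated set, so (F1) holds.

To prove (F2), fix $V(A,k)$, $N$ and $\eta$. Choose $\zeta\in(0,1)$ so small that
$$N\Big(\frac{1-\zeta-L\zeta/\alpha_0}{1+\zeta}-\zeta\Big)>N-\eta.\tag{3.2}$$
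The function $s\mapsto ps^{p-1}$ is uniformly continuous and at least $\alpha_0$ on $[\frac1{2m},2m]$. Splitting $A$ into finitely many parts according to the value of $b$, we find a non-σ-porous set $A'\subseteq A$ and numbers $\alpha\ge\alpha_0$ and $\rho\in(0,\frac1{4m})$ such that
$$\alpha\le ps^{p-1}\le(1+\zeta)\alpha\quad\text{whenever } x\in A' \text{ and } |s-b(x)|\le2\rho.\tag{3.3}$$
Apply Proposition 2.1 to $A'$ with $K=2N$ and $t_0=\rho/(2N)$, obtaining $y_0$ and $t$. Write $A(y)=A'\cap\mathbf B(y,\zeta t)$, and choose an integer $l\ge k$ with $1/l\le\min\{\rho,\zeta\alpha t\}$.

In round $j$, Player I names $V(A(y_{j-1}),l)$. The answer has the form $u_j=v_{n_j}(x_j)$ with $x_j\in A(y_{j-1})$ and $n_j\ge l$. Put $y_j=x_j+tu_j$. Since $\|y_j-y_{j-1}\|\le2t$, all the points $y_j$ lie in $\mathbf B(y_0,2Nt)$, so the moves are legal by (2.1). After the last round, choose any $x_{N+1}\in A(y_N)$.

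We have $\|y_j-z_{n_j}(x_j)\|=\|x_j-z_{n_j}(x_j)\|-t$. By (3.3) and the mean value theorem, $f(y_j)\le f(x_j)+1/l-\alpha t$. Hence
$$f(x_{j+1})\le f(x_j)-(1-\zeta)\alpha t+L\zeta t\quad(1\le j\le N).\tag{3.4}$$
On the other hand,
$$\Delta:=\|x_{N+1}-x_1\|\le t\|u_1+\dots+u_N\|+N\zeta t\le\rho.\tag{3.5}$$
Test $f(x_1)$ with the points $z_n(x_{N+1})$ and let $n\to\infty$. With $b=b(x_{N+1})$, this gives
$$f(x_1)-f(x_{N+1})\le(b+\Delta)^p-b^p\le(1+\zeta)\alpha\Delta.\tag{3.6}$$
Summing (3.4) and using (3.5) and (3.6), we obtain
$$N\big((1-\zeta)\alpha-L\zeta\big)\le(1+\zeta)\alpha\big(\|u_1+\dots+u_N\|+N\zeta\big).$$
By (3.2), Player I wins. □

The next lemma deals with uniqueness. Related results for $J\equiv0$ are in [23,19].

**Lemma 3.3.** *If $p>1$ and $X$ is $J$-strictly convex w.r.t. $Z$, then $E'\setminus E$ is σ-porous.*

**Proof.** For $x\in E'\setminus E$, choose distinct solutions $z_1,z_2$ and put
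$$h(x)=\frac{z_1-z_2}2,\qquad a_i(x)=\Big\|x-\frac{z_1+z_2}2\Big\|^p-\|x-z_i\|^p\quad(i=1,2).$$
By convexity of $\|\cdot\|^p$, for $0\le t\le1$,
$$f(x+th(x))\le f(x)+ta_1(x),\qquad f(x-th(x))\le f(x)+ta_2(x).\tag{3.7}$$
Also $a_1(x)+a_2(x)\le0$. As $p>1$, equality would force $\|x-z_1\|=\|x-z_2\|=\|x-\frac{z_1+z_2}2\|$. Then $J(z_1)=J(z_2)$, and so $z_1=z_2$. Thus $a_1(x)+a_2(x)<0$.

Suppose that the lemma fails. Then $A=\{x\in E'\setminus E:a_1(x)+a_2(x)\le-\gamma\}$ is not σ-porous for some $\gamma>0$. Take $x_0\in A^\sharp$, a Lipschitz constant $L$ of $f$ on $\mathbf B(x_0,2)$, and $\zeta\in(0,1)$ with $(1+3L)\zeta<\gamma$.

If $x_n\in A$ and $x_n\to x_0$, then by (3.1) the solutions chosen for $x_n$ form minimizing sequences for $x_0$. Since $x_0\notin E$, the sequence $(h(x_n),a_1(x_n))$ has a convergent subsequence. Consequently, for some neighborhood $U\subseteq\mathbf B(x_0,1)$ of $x_0$, the image of $A\cap U$ under $(h,a_1)$ is covered by finitely many sets of diameter at most $\zeta$. Otherwise we could choose $x_n\to x_0$ with separated images. So there is a non-σ-porous set $A'\subseteq A\cap U$ on which $h$ and $a_1$ oscillate by at most $\zeta$.

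Apply Proposition 2.1 to $A'$ with $K=1+\sup_{A'}\|h\|$ and $t_0=1/K$. Choose $x\in A'\cap\mathbf B(y_0,\zeta t)$ and then $x'\in A'\cap\mathbf B(x+th(x),\zeta t)$. We have $\|x'-th(x')-x\|\le2\zeta t$, so (3.7) gives
$$f(x')\le f(x)+ta_1(x)+L\zeta t,\qquad f(x)\le f(x')+ta_2(x')+2L\zeta t.$$
Adding these yields $0\le-\gamma+\zeta+3L\zeta$, a contradiction. □

Lemmas 3.2 and 3.3 give the first main result.

**Theorem 3.1.** *Suppose that $X$ admits no flat family. Then $\min_J(x,Z)$ is approximatively compact for all $x$ outside a σ-porous subset of $X$. If, in addition, $p>1$ and $X$ is $J$-strictly convex w.r.t. $Z$, then it is well-posed for all $x$ outside a σ-porous subset of $X$.*

The next corollary follows by Propositions 2.2 and 2.3(iii).

**Corollary 3.1.** *Let $X$ be fully 2-convex, for example uniformly convex. Then $E$ is σ-porous for $p\ge1$, and $E'$ is σ-porous for $p>1$. Every separable reflexive space has an equivalent norm for which these conclusions hold for all $Z$ and $J$.*

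The set $Z_0=\{z\in Z:J(z)\le f(z)\}$ is closed, so small holes near a point of $X\setminus Z_0$ lie in $X\setminus Z_0$. Thus Corollary 3.1 answers the question in [18, Section 4].

We turn to the setting of [18, Theorems 3.1 and 3.2]. Using an auxiliary smooth norm to find balls of proportional size is in the spirit of [3].

**Theorem 3.2.** *Let $Z$ be relatively boundedly weakly compact and let $X$ be Kadec w.r.t. $Z$. Suppose that $Y=\overline{\operatorname{span}}\,Z$ has an equivalent asymptotically uniformly smooth norm. Then $E$ is σ-porous. If, in addition, $p>1$ and $X$ is $J$-strictly convex w.r.t. $Z$, then $E'$ is σ-porous.*

**Proof.** By Lemma 3.3, it suffices to treat $E$. Let $|\cdot|$ be the equivalent norm, scaled so that $\|\cdot\|\le|\cdot|$ on $Y$. Let $A_m$ be the set of $x\in\mathbf B(0,m)$ having a minimizing sequence $\{z_n\}$ which converges weakly to some $z\in Y$ and satisfies
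$$|z_n-z|\le m\ \ (n\in\mathbb N),\qquad\lim_n\|x-z_n\|^p>\|x-z\|^p+1/m.$$
The Eberlein–Šmulian theorem, weak lower semicontinuity of the norm and the Kadec assumption give $E\subseteq\bigcup_mA_m$.

For $x\in A_m$, the vectors $h_n=(z_n-z)/m$ are weakly null and $|h_n|\le1$. For $0<t\le1$,
$$x+th_n-z_n=(1-t/m)(x-z_n)+(t/m)(x-z).$$
Convexity of $\|\cdot\|^p$ therefore gives
$$f(x+th_n)\le f(x)-t/m^2\quad\text{for all large } n.\tag{3.8}$$

Suppose that some $A_m$ is not σ-porous. Let $L$ be a Lipschitz constant of $f$ on $\mathbf B(0,m+1)$. Choose $\zeta\in(0,1)$ with $4L\zeta<1/m^2$, then $R$ as in (2.2), and then an integer $N\ge R/\zeta$. Apply Proposition 2.1 to $A_m$ with $K=3N$ and $t_0=1$, and take $x_0\in A_m\cap\mathbf B(y_0,\zeta t)$.

For $j=1,\dots,N$, we choose $g_j\in Y$ and $x_j\in A_m$ as follows. By (3.8) and (2.2), a sufficiently late term $g_j$ of the sequence $\{h_n\}$ belonging to $x_{j-1}$ satisfies
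$$f(x_{j-1}+tg_j)\le f(x_{j-1})-t/m^2,\qquad|g_1+\dots+g_j|\le R+j\zeta.$$
The point $x_{j-1}+tg_j$ lies in $\mathbf B(y_0,3Nt)$, so we can take $x_j\in A_m\cap\mathbf B(x_{j-1}+tg_j,\zeta t)$.

Now $\|x_N-x_0\|\le t(R+N\zeta)+N\zeta t\le3N\zeta t$, and therefore
$$Nt(1/m^2-L\zeta)\le f(x_0)-f(x_N)\le3LN\zeta t.$$
This contradicts the choice of $\zeta$. □

By Lemma 3.1, the complements of $E$ and $E'$ are, in the respective cases of these theorems, dense $G_\delta$-subsets of the whole space $X$.

**Corollary 3.2.** *Let $X$ be reflexive and Kadec, and suppose that it has an equivalent asymptotically uniformly smooth norm. (Every superreflexive Kadec space qualifies.) Then $E$ is σ-porous. If also $X$ is strictly convex and $p>1$, then $E'$ is σ-porous.*

**Example 3.1.** Let $Y$ be uniformly convex, identified with the constant sequences in $X=\ell_\infty(Y)$, and let $Z\subseteq Y$. By [18, Example 2.1], $X$ is Kadec and strictly convex w.r.t. $Y$. Since $Y$ is weakly closed, Definition 2.2(i) holds for $Z$. Thus Theorem 3.2 applies, and the exceptional sets in [18, Example 3.1] are σ-porous, although $X$ is neither reflexive nor Kadec.

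## 4. Best approximation problems

We now prove the converse of Theorem 3.1. It is enough to work with $J\equiv0$.

**Lemma 4.1.** *If $X$ admits a flat family, then there are $\varepsilon>0$, a countable $\varepsilon$-separated set $D\subseteq\mathbf S$, and a countable flat family of subsets of $D$.*

**Proof.** Let $\mathcal F$ be flat, with $\varepsilon$ as in (F1), and fix winning strategies in all the games $\Gamma(V,N,1/k)$. We construct increasing finite families $\mathcal F_j\subseteq\mathcal F$ and increasing finite sets $D_j$. Start with $D_0=\emptyset$ and any one-element family $\mathcal F_1$.

To obtain $D_j$ from $D_{j-1}$, add one point from each member of $\mathcal F_j$ in turn, at distance greater than $\varepsilon$ from all the points chosen before. To obtain $\mathcal F_{j+1}$, add to $\mathcal F_j$ all the moves prescribed by the strategies with $V\in\mathcal F_j$ and $N,k\le j$ when Player II plays in $D_j$.

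Put $D=\bigcup_jD_j$. The sets $V\cap D$ with $V\in\bigcup_j\mathcal F_j$ are infinite, and the fixed strategies show that they form a flat family. □

In the next two lemmas, $X$ is separable and reflexive and $D\subseteq \mathbf S$ is a countable $\varepsilon$-separated set. Call $M\subseteq D$ *large* if it belongs to a countable flat family of subsets of $D$. Restricting the choices of Player II preserves winning strategies, so we have the following principle.

(T) *Let $\mathcal F$ be a countable flat family of subsets of $D$, and let $V\in\mathcal F$. If $H\subseteq V$ has infinite intersection with every member of $\mathcal F$ contained in $V$, then $H$ is large.*

In particular, a large set remains large after finitely many points are removed.

For a family $(w_v)_{v\in M}$ in a compact metric space and an infinite set $H\subseteq M$, let $\operatorname{Cl}(H)$ be the set of limits of sequences $w_{v_i}$ with distinct $v_i\in H$. This set is nonempty and compact. Its elements are the *cluster points along $H$*.

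**Lemma 4.2.** *Let $M$ be large, and suppose that $\operatorname{Cl}(M)$ is covered by closed sets $C_1,C_2,\dots$. Then $\operatorname{Cl}(H)\subseteq C_j$ for some $j$ and some large $H\subseteq M$.*

**Proof.** Let $\mathcal F$ be a countable flat family of subsets of $D$ with $M\in\mathcal F$. We claim that there are $j$ and $V\in\mathcal F$, $V\subseteq M$, such that $\operatorname{Cl}(W)$ meets $C_j$ for every $W\in\mathcal F$ contained in $V$. Otherwise we could choose $M\supseteq V_1\supseteq V_2\supseteq\cdots$ in $\mathcal F$ with $\operatorname{Cl}(V_j)\cap C_j=\emptyset$. A point of the nonempty set $\bigcap_j\operatorname{Cl}(V_j)$ would then lie in no $C_j$.

List the members of $\mathcal F$ contained in $V$ as $W_1,W_2,\dots$, each infinitely often. Choose distinct $v_i\in W_i$ with $\operatorname{dist}(w_{v_i},C_j)<1/i$. By (T), the set $H=\{v_i:i\in\mathbb N\}$ is large, and $\operatorname{Cl}(H)\subseteq C_j$. □

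We apply this lemma to the unit balls of $X$ and $X^*$, which are compact and metrizable in the weak topology. The next lemma is the main step of the construction. The sets $R_k$ in its proof are a variant of Szlenk's derived sets [22].

**Lemma 4.3.** *Let $M$ be large, and suppose that all weak cluster points of $(v)_{v\in M}$ have norm at most $\theta$, where $0\le\theta<1$. Let $0<r\le1/2$ and $0<c\le1$. Then there are $\mu>0$ and, for $i\in\mathbb N$, points $u_i\in\mathbf B(0,2r)$, numbers $\beta_i\in[-2r,2r]$ and large sets $D_i\subseteq M$ such that*

(i) *every point of $\mathbf B(0,r)$ is within distance $cr$ of some $u_i$;*

(ii) *for $i\ne j$, $v\in D_i$ and $0\le\lambda\le3$,*
$$\|u_i+\lambda v-u_j\|\ge\lambda+\beta_j-\beta_i+\mu.$$

**Proof.** Put
$$s=cr/2,\qquad\delta=(1-\theta)s/4,\qquad\eta=\delta/20,$$
and fix an integer $N\ge2r/\delta+2$.

*Step 1: functionals.* Let $R_0=\mathbf B^*$. Let $R_{k+1}$ consist of those $w\in\mathbf B^*$ for which there are a large set $H\subseteq M$ and functionals $w_v\in R_k$ $(v\in H)$ such that

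- $w_v(v)\ge1-\eta$ for every $v\in H$, and
- every weak cluster point of $(w_v)$ along $H$ is within norm distance $\eta$ of $w$.

We claim that $R_N\ne\emptyset$. Fix a winning strategy in $\Gamma(M,N,\eta)$ whose moves are large sets. We show by backward induction on $j$ that, for each partial play $v_1,\dots,v_j$ against this strategy, some $w\in R_{N-j}$ satisfies $w(v_i)\ge1-\eta$ for all $i\le j$.

For $j=N$, take a functional in $\mathbf B^*$ norming $v_1+\dots+v_N$. For $j<N$, let $V$ be the next move of Player I. The induction hypothesis gives, for each $v\in V$, a functional $w_v\in R_{N-j-1}$ which is at least $1-\eta$ at $v_1,\dots,v_j,v$. Since $X^*$ is separable, $\mathbf B^*$ is covered by countably many closed balls of radius $\eta/2$, and these are weakly closed. By Lemma 4.2, there is a large $H\subseteq V$ along which the cluster points of $(w_v)$ form a set of diameter at most $\eta$. Any one of these cluster points serves as $w$. The case $j=0$ is the claim.

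*Step 2: labels.* A *label of depth $k$*, where $0\le k\le N$, is a pair $\ell=(w,k)$ with $w\in R_{N-k}$. We regard it as the affine function
$$\ell(x)=k\delta-w(x).$$
If $k<N$, fix a set $H(\ell)$ and functionals $w_v$ witnessing $w\in R_{N-k}$. The labels $\ell_v=(w_v,k+1)$, $v\in H(\ell)$, are the *successors* of $\ell$. For each fixed $x\in\mathbf B(0,1)$ and each fixed $w'\in\mathbf B^*$, all but finitely many $v\in H(\ell)$ satisfy
$$|\ell_v(x)-\ell(x)-\delta|\le2\eta\tag{4.1}$$
and
$$w'(v)\le\theta+\eta.\tag{4.2}$$

*Step 3: the construction.* Let $\{y_i\}$ be dense in $\mathbf B(0,r)$. We build a list of labels, starting with one label of depth $0$. Each of the following two operations appends one label, so the list is finite at every stage.

(A) *Creating $u_i$, after $u_1,\dots,u_{i-1}$.* Choose a listed label $\ell=(w,k)$ with the least value at $y_i$. Comparison with the initial label gives $\ell(y_i)\le r$. Hence $k\delta\le2r$ and $k\le N-2$. Choose $v\in H(\ell)$ satisfying (4.1) at $y_i,u_1,\dots,u_{i-1}$, and (4.2) for the functionals of all listed labels. Put
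$$u_i=y_i+sv,\qquad\ell^i=\ell_v,\qquad\beta_i=\ell^i(u_i),$$
and append $\ell^i$. Its depth is at most $N-1$, so $H(\ell^i)$ is defined. Fix a countable flat family $\mathcal F_i$ of subsets of $H(\ell^i)$ having $H(\ell^i)$ as a member.

(B) *Enlarging $D_i$, initially empty, by a point of a prescribed $W\in\mathcal F_i$.* Choose $v\in W$, not yet in $D_i$, such that (4.1) holds for $\ell=\ell^i$ at all the points $u_j$ created so far. Add $v$ to $D_i$ and append $\ell^i_v$.

Schedule the operations in one sequence so that every $u_i$ is created and (B) is performed infinitely often for every pair $(i,W)$. By (T), every $D_i$ is large. Since $\|u_i-y_i\|=cr/2$, assertion (i) holds and $\|u_i\|\le2r$.

*Step 4: estimates.* In operation (A),
$$-2r\le\beta_i\le\ell(y_i)+\delta+2\eta-s(1-\eta)\le r.$$
Every label $\ell'$ listed before $\ell^i$ satisfies $\ell'(u_i)\ge\ell(y_i)-s(\theta+\eta)$, by the choice of $\ell$ and (4.2). Since $s(1-\theta)=4\delta$ and $s\le1$, it follows that
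$$\ell'(u_i)\ge\beta_i+3\delta-4\eta\ge\beta_i+2\delta\quad\text{for every }\ell'\text{ listed before }\ell^i.\tag{4.3}$$

A label listed after $\ell^j$ is a successor of an earlier label, and by (4.1) it exceeds that label at $u_j$ by at least $\delta-2\eta$. By (4.3) and induction along the list, its value at $u_j$ is at least $\beta_j+\delta-2\eta$. Together with (4.3), this gives
$$\ell^i(u_j)\ge\beta_j+\delta-2\eta\quad(i\ne j).\tag{4.4}$$

Now let $i\ne j$ and $v\in D_i$. Then
$$\ell^i_v(u_j)\ge\beta_j+2\delta-4\eta.$$
This follows from (4.3) if $\ell^i_v$ was listed before $\ell^j$, and from (4.1) and (4.4) otherwise. Also $\ell^i_v(u_i)\le\beta_i+\delta+2\eta$ by (4.1). Let $w'$ be the functional of $\ell^i_v$, so that $w'(v)\ge1-\eta$. For $0\le\lambda\le3$,
$$\begin{aligned}\|u_i+\lambda v-u_j\|&\ge\lambda w'(v)+\ell^i_v(u_j)-\ell^i_v(u_i)\\&\ge\lambda+\beta_j-\beta_i+\delta-9\eta.\end{aligned}$$
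Thus (ii) holds with $\mu=\delta/2$. □

**Lemma 4.4.** *Let $X$ be a reflexive Kadec space, not necessarily separable, which admits a flat family. Then there is a nonempty closed set $Z\subseteq X$ such that the set of points without a nearest point in $Z$ is not σ-porous.*

**Proof.** Take $D=\{d_1,d_2,\dots\}$ as in Lemma 4.1. By Proposition 2.3(ii), there is a norm-one projection $\pi$ of $X$ onto a separable subspace $X_1\supseteq D$. We use Lemmas 4.2 and 4.3 in $X_1$.

Since $D$ is separated and $X$ is Kadec, all weak cluster points of $D$ have norm less than $1$. Apply Lemma 4.2 to the balls $\mathbf B(0,1-1/j)$. We obtain a large set $M$ whose weak cluster points have norm at most some $\theta<1$.

*Step 1: a tree of points.* For each finite sequence $\sigma$ of positive integers we define $x_\sigma\in X_1$, numbers $a_\sigma$ and $r_\sigma$, and a large set $M_\sigma\subseteq M$. Begin with
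$$x_\emptyset=0,\qquad a_\emptyset=2,\qquad r_\emptyset=1/20,\qquad M_\emptyset=M.$$
If $\sigma$ has length $n$, apply Lemma 4.3 to $M_\sigma$ with $r=r_\sigma$ and $c=1/(n+2)$. Denote the resulting $\mu$ by $\mu_\sigma$, and put
$$x_{\sigma i}=x_\sigma+u_i,\qquad a_{\sigma i}=a_\sigma+\beta_i,\qquad M_{\sigma i}=D_i\setminus\{d_1,\dots,d_n\},$$
$$r_{\sigma i}=\min\Big\{\frac{r_\sigma}{4(n+2)},\frac{\mu_\sigma}{24}\Big\}.$$
As $r_{\sigma i}\le r_\sigma/8$, the limits $x_\xi=\lim_nx_{\xi|n}$ and $a_\xi=\lim_na_{\xi|n}$ exist for every $\xi\in\mathbb N^{\mathbb N}$. For every finite or infinite extension $\tau$ of $\sigma$,
$$\|x_\tau-x_\sigma\|\le3r_\sigma,\qquad|a_\tau-a_\sigma|\le3r_\sigma.\tag{4.5}$$
Choose $v_\sigma\in M_\sigma$ and put
$$\lambda_\sigma=a_\sigma+7r_\sigma\in[1,3],\qquad z_\sigma=x_\sigma+\lambda_\sigma v_\sigma.$$
Let $Z_1$ be the closure of the set of all $z_\sigma$, and let $Z=\pi^{-1}(Z_1)$.

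*Step 2: no nearest points.* Fix $\xi\in\mathbb N^{\mathbb N}$. If $\sigma$ is an initial segment of $\xi$, then (4.5) gives
$$a_\xi+r_\sigma\le\|z_\sigma-x_\xi\|\le a_\xi+13r_\sigma.\tag{4.6}$$
Otherwise $\sigma$ extends $\tau i$ and $\xi$ extends $\tau j$, for some $\tau$ and some $i\ne j$. Write $r'=r_{\tau i}=r_{\tau j}$. Since $v_\sigma\in M_{\tau i}$, Lemma 4.3(ii) and (4.5) give
$$\begin{aligned}\|z_\sigma-x_\xi\|&\ge\lambda_\sigma+a_{\tau j}-a_{\tau i}+\mu_\tau-6r'\\&\ge a_\xi+\mu_\tau-12r'\ \ge\ a_\xi+\mu_\tau/2.\end{aligned}\tag{4.7}$$
Hence $\operatorname{dist}(x_\xi,Z_1)=a_\xi$.

Suppose that $z=\lim_kz_{\sigma_k}$ is a nearest point to $x_\xi$ in $Z_1$. By (4.6) and (4.7), the length of the common initial segment of $\sigma_k$ and $\xi$ tends to infinity. Thus $x_{\sigma_k}\to x_\xi$ and $\lambda_{\sigma_k}\to a_\xi>0$, so $v_{\sigma_k}$ converges. But $v_{\sigma_k}$ eventually leaves every finite subset of the separated set $D$, a contradiction.

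Now let $y\in X$ satisfy $\pi y=x_\xi$. For every $z\in Z$ we have $\|y-z\|\ge\|x_\xi-\pi z\|>a_\xi$. The points $z_\sigma+y-x_\xi$ belong to $Z$ and show that $\operatorname{dist}(y,Z)=a_\xi$. So $y$ has no nearest point in $Z$.

*Step 3: avoiding a σ-porous set.* Let $G_1,G_2,\dots$ be porous, with constants $\kappa_j$ and $\rho_j$ in place of $\kappa$ and $r_0$. Choose $n_1<n_2<\cdots$ such that $2/(n_j+2)\le\kappa_j$ and $8^{-n_j}\le\rho_j$. We construct $\xi$ and points $y_n\in X$ with $\pi y_n=x_{\xi|n}$, starting from $y_0=0$.

Suppose that $\sigma=\xi|n$ and $y_n$ are given. If $n=n_j$, then $r_\sigma\le\rho_j$, and we choose $y_n'$ with
$$\mathbf B(y_n',\kappa_jr_\sigma)\subseteq\mathbf B(y_n,r_\sigma)\setminus G_j.$$
For other $n$, put $y_n'=y_n$. In both cases $\|\pi y_n'-x_\sigma\|\le r_\sigma$. By Lemma 4.3(i), there is $i$ with $\|x_{\sigma i}-\pi y_n'\|\le r_\sigma/(n+2)$. Put $\xi|(n+1)=\sigma i$ and $y_{n+1}=y_n'+x_{\sigma i}-\pi y_n'$.

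Since $\|y_{n+1}-y_n\|\le2r_{\xi|n}$, the points $y_n$ converge to some $y$ with $\pi y=x_\xi$. Moreover,
$$\|y-y_n'\|\le\frac{r_{\xi|n}}{n+2}+3r_{\xi|(n+1)}\le\frac{2r_{\xi|n}}{n+2}.$$
Taking $n=n_j$ shows that $y\notin G_j$ for every $j$. By Step 2, $y$ has no nearest point in $Z$. □

**Theorem 4.1.** *For a real Banach space $X$, the following are equivalent.*

(i) *$X$ admits no flat family.*

(ii) *For every $p\ge1$, every nonempty closed $Z\subseteq X$ and every lower semicontinuous $J:Z\to\mathbb R$ bounded from below, $\min_J(x,Z)$ is approximatively compact for all $x$ outside a σ-porous set.*

(iii) *For every nonempty closed $Z\subseteq X$, the set of points without a nearest point in $Z$ is σ-porous.*

**Proof.** Theorem 3.1 gives (i)⇒(ii), and taking $J\equiv0$ gives (ii)⇒(iii). Assume (iii). A nonempty open set is not σ-porous, so $X$ is reflexive and Kadec by Proposition 2.3(i). Lemma 4.4 now gives (i). □

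**Theorem 4.2.** *Fix $p>1$. The set $E'$ is σ-porous for all $Z$ and $J$ as in Theorem 4.1(ii) if and only if $X$ is strictly convex and admits no flat family.*

**Proof.** Sufficiency follows from Theorem 3.1. Conversely, the case $J\equiv0$ and Theorem 4.1 exclude flat families. If $X$ is not strictly convex, there are distinct $u,u'\in\mathbf S$ and $w\in\mathbf B^*$ with $w(u)=w(u')=1$. Every $x$ outside $Z=\ker w$ then has the two nearest points $x-w(x)u$ and $x-w(x)u'$. So $E'$ contains a nonempty open set. □

**Example 4.1.** Let $X$ be the reflexive, locally uniformly convex space of Example 2.1. Take $Z$ from Lemma 4.4 and $J\equiv0$. All the assumptions on $X$ and $Z$ in [18, Theorems 3.1 and 3.2] hold. Nevertheless, for every $p\ge1$, the set of $x\in X\setminus Z_0$ for which $\min_J(x,Z)$ has no solution is not σ-porous. Hence the renorming hypothesis in Theorem 3.2 cannot simply be omitted.

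## 5. Concluding remarks

The absence of flat families depends on the norm, even among strictly convex Kadec norms on one reflexive space. Baernstein's space admits a flat family under the norm of Example 2.1, but none under the norm supplied by Proposition 2.3(iii). In contrast, by Corollary 3.2 and Theorem 4.1, no equivalent Kadec norm on a superreflexive space admits one.

Definition 2.1 requires holes at all small scales. Our positive results therefore remain true for the weaker notion of upper porosity [24], which requires holes only along a sequence of scales. The converse in Section 4 is proved only for the notion in Definition 2.1. We do not know whether Theorem 4.1 remains valid for σ-upper porous sets.
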